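# When Is Partial Verification an Exact Substitute for Money?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ceppi, Kash, and Frongillo identified the least verification that makes every implementable-with-payments allocation rule truthful without payments. We ask which other rules such a verification makes truthful, for unrestricted valuations over a finite set of at least three outcomes. If verification may depend on the selected outcome, we prove a version of Roberts' theorem without money: every deterministic unanimous rule that is truthful with the minimal verification maximizes a weighted sum of values. A deterministic rule that is merely onto can depart from an affine maximizer, but only to the detriment of every agent with positive weight. In contrast, a verification that ignores the outcome, or that covers all truthful-in-expectation mechanisms, cannot replace money without also supporting rules that money cannot implement.

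## Introduction

A designer who cannot charge payments may still obtain truthful reports if she can detect some lies. Ceppi, Kash, and Frongillo (2019) determined which lies she must detect in order to use every allocation rule that payments would have made available. The remaining reports form the *harmless set* of the agent's type.

Their result shows that a certain verification is at least as powerful as money. It does not say whether it is more powerful. With unrestricted valuations and at least three outcomes, the only onto deterministic rules that money implements are affine maximizers (Roberts 1979). Verification simply deletes incentive constraints, so one might expect a designer who deletes enough of them to obtain the affine maximizers to obtain many other rules too. We therefore ask whether verification can be an *exact* substitute for money.

On this domain it can, provided that what is checked may depend on the selected outcome. The minimal verification of this kind detects a lie when the agent fails to understate some positive advantage of the selected outcome over another. Our main result is that every deterministic unanimous rule that is truthful with this verification maximizes a weighted sum of values (Theorem 1). Among anonymous unanimous rules, this verification and money thus implement precisely the same ones.

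For deterministic rules that are only onto, Roberts' conclusion is false, but it can fail in just one way. There is an affine score such that, whenever the rule passes over an outcome with a higher score, every agent with positive weight strictly prefers that outcome (Theorem 2).

These results do not follow from Roberts' theorem. Its proofs rest on *positive association of differences*: increasing all advantages of the selected outcome keeps it selected. Rules that are truthful with our verification can violate this property, and most of our work goes into doing without it.

We then show where exactness ends. It extends to universally truthful mechanisms, but no verification is exact for truthful-in-expectation mechanisms (Theorem 3). The outcome-independent verification given by harmless sets is not exact either. The continuous, neutral scoring methods that it supports correspond to superadditive functions of the gaps between consecutive values, and the linear functions give the utilitarian rule (Theorem 4). We close with two examples that show the limits of the main theorems.

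## Related Work

Partial verification goes back to Green and Laffont (1986). Symmetric, local verification is known to be of little help (Caragiannis et al. 2012; Fotakis and Zampetakis 2015). Ferraioli, Serafino, and Ventre (2016) found minimal verification assumptions for facility location. Ceppi, Kash, and Frongillo (2019) gave a general method, based on rules with two allocations, and discussed allocation-dependent verification through examples. Our Proposition 1 is a direct application of their method.

The closest equivalence we know of is due to Fotakis, Krysta, and Ventre (2017). For single-minded combinatorial auctions, they show that detecting overbids on the awarded bundle supports the same deterministic rules as money, and that this fails for multi-minded bidders. Fotakis, Tzamos, and Zampetakis (2015) study general valuations in a different model, in which a few agents are verified completely.

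Roberts' theorem is the counterpart with money of the theorem of Gibbard (1973) and Satterthwaite (1975). It has been reproved (Lavi, Mu'alem, and Nisan 2009; Dobzinski and Nisan 2009) and extended to other type spaces (Mishra and Sen 2012; Carbajal, McLennan, and Tourky 2013) and to some non-quasilinear utilities (Ma, Meir, and Parkes 2018; Nehama 2019). These works retain payments. We borrow from this literature the idea of describing each pairwise comparison by a threshold and adding thresholds around a triangle. We also use the stability theorem of Hyers (1941).

## Preliminaries

There are $n$ agents and a finite set $S$ of $m$ outcomes, which we call *assignments*. A type is any vector $v\in\mathbb R^S$. We call $v(a,b)=v(a)-v(b)$ the *advantage* of $a$ over $b$, and we call a maximizer of $v$ a *favorite*. For a profile $\theta=(\theta_1,\dots,\theta_n)$, the vectors $\theta(a),\theta(a,b)\in\mathbb R^n$ list the agents' values and advantages. We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_a$ for the indicator of $a$.

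A rule $f$ maps profiles to $S$; rules are deterministic unless we say otherwise. Fixing all reports but one yields an *induced rule* $g:\mathbb R^S\to S$.

**Implementable-with-Payments Rule.** A rule is implementable with payments if every induced $g$ has a payment function $p$ with $v(g(v))-p(v)\ge v(g(v'))-p(v')$ for all $v,v'$. Adding two such inequalities gives *weak monotonicity*: if $g(v)=c$ and $g(v')=a$, then $v(a,c)\le v'(a,c)$.

**Truthful with Verification.** A verification is a set $V$ of triples $(v,v',a)$ with $v\ne v'$. Membership means that type $v$ is caught if she reports $v'$ and $a$ is selected. A rule is truthful with $V$ if, for every induced $g$, the inequality $v(g(v'))>v(g(v))$ implies $(v,v',g(v'))\in V$. We call $V$ *allocation-independent* if membership does not depend on $a$.

**Sufficient Verification.** A verification is sufficient if every deterministic implementable-with-payments rule is truthful with it.

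**Unanimous and Anonymous Rules.** For $C\ge0$, a rule is *$C$-unanimous* if it selects $a$ whenever $\theta_i(a,c)>C$ for all $i$ and all $c\ne a$. It is *unanimous* if this holds with $C=0$. It is *anonymous* if permuting the agents never changes the outcome.

**Affine Maximizer.** *Weights* are a vector $w\in\mathbb R^n_{\ge0}$ with $\sum_iw_i=1$. An affine maximizer always selects a maximizer of $w\cdot\theta(a)+\kappa(a)$, for fixed weights $w$ and constants $\kappa\in\mathbb R^S$. It is *weighted utilitarian* if $\kappa=0$, and *utilitarian* if the weights are also equal. Weighted VCG payments implement it when all weights are positive, or when ties are broken by a fixed order.

## Basics of Minimal Verification

We first identify the two verifications that we study.

**Definition 1.** Let $V^*$ consist of the triples $(v,v',a)$ with $v\ne v'$ such that
$$0<v(a,c)\le v'(a,c)$$
for some $c$, which we call a *witness*. Let $V^\circ$ consist of the triples $(v,v',a)$ such that $(v,v',b)\in V^*$ for some $b$.

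The reports that $V^\circ$ leaves undetected form the harmless set for deterministic mechanisms of Ceppi, Kash, and Frongillo.

**Proposition 1.** *A verification is sufficient if and only if it contains $V^*$. An allocation-independent verification is sufficient if and only if it contains $V^\circ$.*

*Proof.* By weak monotonicity, a profitable lie against an implementable rule has the truthful outcome as a witness. Conversely, let $c$ witness $(v,v',a)\in V^*$. Offer one agent $c$ for free and $a$ at price $v(a,c)$, breaking ties toward $c$ at $v$ and toward $a$ elsewhere. Without the payment, $v$ gains by reporting $v'$, so every sufficient verification contains $(v,v',a)$. The second claim follows from the first. ∎

### Two assignments, and why more are harder

Weak monotonicity is equivalent to requiring that every profitable lie be witnessed *by the truthful outcome*. Indeed, suppose $g(v)=c$, $g(v')=a$ and $v(a,c)>v'(a,c)$. Then $v(a,c)>0$ or $v'(c,a)>0$, so one of the two types has a profitable lie that her truthful outcome does not witness.

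When $m=2$ there is no other possible witness. Since weak monotonicity implies implementability on convex domains (Saks and Yu 2005), $V^*$ is then exactly as powerful as money. When $m\ge3$, a third assignment can be the witness, so the choice between $a$ and $b$ may depend on the value reported for some $c$ that is not selected. We will show that a rule cannot exploit this freedom and remain unanimous.

### Changes of report that preserve the outcome

In this subsection, $g$ is a single-agent rule that is truthful with $V^*$. Unwinding the definition gives the following.

**Observation 1.** *Suppose $g(v)=a$, and $u(a,c)>v(a,c)$ for every $c$ with $u(a,c)>0$. Then $u(g(u))\ge u(a)$. We say that $u$ can* imitate *$v$.*

**Lemma 1.** *If $g(v)=a$ and $u(a,c)>\max\{0,v(a,c)\}$ for all $c\ne a$, then $g(u)=a$.*

*Proof.* Type $u$ can imitate $v$, and $a$ is her only favorite. ∎

Lowering the value of a losing assignment may change the outcome. Lowering a losing *favorite* does not, up to a perturbation.

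**Lemma 2.** *Let $g(v)=a$, let $c\ne a$ be a favorite of $v$, and let $t>0$. Then there are types $u$ arbitrarily close to $v-t\mathbf 1_c$ with $g(u)=a$.*

*Proof.* Put $\delta(a)=0$, $\delta(c)=t$, and $\delta(d)=\eta\,(1+v(d)-\min v)$ for all other $d$. Take $\eta>0$ small enough that these last values are below $t$. Let $u=v-\delta$ and $e=g(u)$. Type $u$ can imitate $v$, so $u(e)\ge u(a)$.

Suppose $e\ne a$. Then $v(e)>v(a)$, because $\delta(e)>0$. Any $d$ with $v(e,d)>0$ differs from $c$ and has $\delta(d)<\delta(e)$, so $v(e,d)>u(e,d)$. Thus $v$ can imitate $u$, which gives $v(a)\ge v(e)$, a contradiction. ∎

Repeating this move makes a chosen loser the clear favorite, at a small cost in its advantage over the winner.

**Lemma 3.** *Let $\gamma>0$, $g(v)=a$ and $v(b,a)>(m-1)\gamma$. Then there is a type $u$ with $g(u)=a$ such that*
$$u(b,c)>\gamma\ \text{ for all }c\ne b,\qquad u(b,a)>v(b,a)-(m-1)\gamma .$$

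*Proof.* List the distinct values of $v$ from $v(b)$ down to $v(a)$. There are at most $m-1$ gaps, so one exceeds $\gamma$. Let $z$ be the upper end of the first such gap, so that $z\ge v(b)-(m-2)\gamma$. The set $U=\{c:v(c)\ge z\}$ contains $b$ but not $a$. Choose $\varepsilon\in(0,\gamma)$ such that all values outside $U$ are below $z-\gamma-\varepsilon$.

Define a target type by moving $b$ to $z-\varepsilon$ and the other members of $U$ to $v(a)$. The target satisfies the required strict inequalities. Apply Lemma 2 $|U|$ times, each time moving a current favorite to its target value. If the perturbations are small, the members of $U$ not yet moved stay above all other assignments, so each step moves one of them. We obtain types with outcome $a$ arbitrarily close to the target. ∎

Given $a\ne b$, call the remaining assignments *thirds*, and let
$$\Theta_\gamma=\{u: u(b,c)\ge\gamma\text{ for every third }c\}.$$
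The next lemma says that thirds that cannot win have little influence on the choice between $a$ and $b$. The idea is to move $b$ just below them, where they cannot serve as witnesses.

**Lemma 4.** *Let $\gamma>0$, $g(v)=a$, and $v(b,c)>\gamma$ for all $c\ne b$. Suppose $g$ selects no third on $\Theta_\gamma$. Then $g(u)=a$ for every $u\in\Theta_\gamma$ with $u(b,a)<v(b,a)-\gamma$.*

*Proof.* Choose $s,s'$ with $\max\{0,u(b,a)\}<s'<s<v(b,a)-\gamma$. Let $\tau$ value $a$ at $0$, every third at $s$, and $b$ at $s+\gamma$. Then $\tau\in\Theta_\gamma$. If $g(\tau)=b$, Lemma 1 would give $g(v)=b$. Hence $g(\tau)=a$.

Use Lemma 2 to lower $b$ to about $s'$. This gives a type $\tau'$ with $g(\tau')=a$ and $\tau'(b,a)>\max\{0,u(b,a)\}$, for which $a$ is the only assignment below $b$. If $g(u)=b$, then $\tau'$ could imitate $u$, contradicting $g(\tau')=a$. Since $g(u)$ is not a third, it is $a$. ∎

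## More Than Two Assignments

Throughout this section, $m\ge3$ and $f$ is an $n$-agent rule that is truthful with $V^*$.

### Reduction to pairwise comparisons

**Lemma 5.** *If $f$ is onto, it is $C$-unanimous for some $C$. If $f$ is $C$-unanimous and $\theta_i(b,a)>(m-1)C$ for all $i$, then $f(\theta)\ne a$.*

*Proof.* For the first claim, fix for each assignment a profile that selects it. Let $C\ge0$ bound all advantages in these profiles, and apply Lemma 1 to one agent at a time.

For the second, suppose $f(\theta)=a$, and choose $\gamma>C$ with $\theta_i(b,a)>(m-1)\gamma$ for all $i$. Applying Lemma 3 to each agent in turn gives a profile with outcome $a$ at which $C$-unanimity requires $b$. ∎

**Definition 2.** For $a\ne b$, $x\in\mathbb R^n$ and $M>0$, the *duel profile* gives agent $i$ value $x_i/2$ for $a$, value $-x_i/2$ for $b$, and value $-M$ for every third. We say that *$a$ beats $b$ at $x$* if $f$ selects $a$ at this profile for all sufficiently large $M$.

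It cannot happen that $a$ beats $b$ at $x$ while $b$ beats $a$ at $-x$, since the duel profiles coincide.

**Lemma 6.** *Let $f(\theta)=a\ne b$, $\gamma>0$, and $x_i>\theta_i(a,b)+m\gamma$ for all $i$. Suppose that, for all large $M$, no third is selected when the agents with $x_i>0$ report their duel types and the others report any types in $\Theta_\gamma$. Then $a$ beats $b$ at $x$.*

*Proof.* We change one report at a time, keeping the outcome $a$. Let $B=\{i:x_i\le0\}$. Each $i\in B$ has $\theta_i(b,a)>m\gamma$, so Lemma 3 moves her to a type $v_i$ with $v_i(b,c)>\gamma$ for all $c\ne b$ and
$$v_i(b,a)-\gamma>\theta_i(b,a)-m\gamma>-x_i .$$

Now take $M$ large, so that in particular all duel types lie in $\Theta_\gamma$. Each $i\notin B$ has $x_i>\max\{0,\theta_i(a,b)\}$, so Lemma 1 moves her to her duel type. Finally, Lemma 4 moves each $i\in B$ to her duel type. That lemma applies because the other members of $B$ report types in $\Theta_\gamma$ throughout. ∎

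### Unanimous rules

We prove a quantitative statement, which we will need again for onto rules.

**Theorem 1.** *Let $m\ge3$, and let $f$ be $C$-unanimous and truthful with $V^*$. Then there are weights $w$ such that, for every profile $\theta$,*
$$w\cdot\theta(f(\theta))\ \ge\ \max_{b\in S}w\cdot\theta(b)-13m^2C .$$
*In particular, if $f$ is unanimous, then it is weighted utilitarian.*

*Proof.* For $a\ne b$ and $x\in\mathbb R^n$, define
$$\phi_{ab}(x)=\sup_{\theta:\,f(\theta)=a}\ \min_i\,\bigl(x_i-\theta_i(a,b)\bigr).$$
The supremum is over a nonempty set, and by Lemma 5 it is at most $\max_ix_i+(m-1)C$. The function $\phi_{ab}$ is nondecreasing and satisfies $\phi_{ab}(x+t\mathbf 1)=\phi_{ab}(x)+t$. Moreover,
$$f(\theta)=a\ \Longrightarrow\ \phi_{ab}(\theta(a,b))\ge0. \tag{1}$$

**Pairs.** Let $D=m(m-1)C$. If $\phi_{ab}(x)>D$, the inequalities of Lemma 6 hold for some $\theta$ and some $\gamma>(m-1)C$. Lemma 5 excludes thirds when all types lie in $\Theta_\gamma$, so $a$ beats $b$ at $x$. It follows that
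$$\phi_{ab}(x)+\phi_{ba}(-x)\le 2D, \tag{2}$$
since otherwise adding a multiple of $\mathbf 1$ to $x$ would make both terms exceed $D$.

**Triangles.** For distinct $a,b,c$, let
$$T(x,y)=\phi_{ab}(x)+\phi_{bc}(y)+\phi_{ca}(-x-y).$$
Suppose $T(x,y)<0$. Adding multiples of $\mathbf 1$ to $x$ and $y$, we can make all three terms negative. Take a profile with $\theta(a,b)=x$ and $\theta(b,c)=y$, in which all other assignments are low enough to be excluded by Lemma 5. By (1), none of $a,b,c$ is selected either, which is impossible. So $T\ge0$.

The same holds for the reversed triangle $\phi_{ba}(-x)+\phi_{cb}(-y)+\phi_{ac}(x+y)$. By (2), the two triangles sum to at most $6D$. Hence
$$0\le T(x,y)\le 6D. \tag{3}$$

**Linearity.** Let $\chi=\phi_{ab}-\phi_{ab}(0)$. Then
$$\chi(x+y)-\chi(x)-\chi(y)=T(x+y,0)-T(x,y)+T(0,y)-T(y,0),$$
which has absolute value at most $12D$. Hyers' theorem states that if the left side is bounded in absolute value by $\varepsilon$, then $L(x)=\lim_k2^{-k}\chi(2^kx)$ exists, is additive, and is within $\varepsilon$ of $\chi$. Here $L$ is also nondecreasing with $L(\mathbf 1)=1$, so $L(x)=w_{ab}\cdot x$ for some weights $w_{ab}$.

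By (3), $w_{ab}=w_{bc}=w_{ca}$, and by (2), $w_{ab}=w_{ba}$. So all pairs share the same weights $w$, and
$$|\phi_{ab}(x)-\phi_{ab}(0)-w\cdot x|\le12D. \tag{4}$$
If $f(\theta)=a$, then (1) and (4) give $0\le w\cdot\theta(a,b)+12D+(m-1)C$ for every $b\neq a$. This implies the stated bound. ∎

By Proposition 1, Theorem 1 contains the unanimous case of Roberts' theorem. It shows that on unanimous rules, $V^*$ and money can differ only in how ties among maximizers are broken. Anonymity removes that difference too.

**Corollary 1.** *For $m\ge3$ and an anonymous, unanimous rule $f$, the following are equivalent: (i) $f$ is truthful with $V^*$; (ii) $f$ is utilitarian; (iii) $f$ is implementable with payments.*

*Proof.* Under (i), $f$ maximizes welfare for some weights $w$. By anonymity it does so for every permutation of $w$, and hence for their average. This gives (ii). VCG payments give (iii) from (ii), and Proposition 1 gives (i) from (iii). ∎

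### Onto rules

Without unanimity, $V^*$ does support new rules (Example 1 below). None of them offers anything to the agents with positive weight.

**Theorem 2.** *Let $m\ge3$, and let $f$ be onto and truthful with $V^*$. Then there are weights $w$ and constants $\kappa$ such that the score $W_\theta(a)=w\cdot\theta(a)+\kappa(a)$ has two properties.*

1. *The shortfall $\max_bW_\theta(b)-W_\theta(f(\theta))$ is bounded over all profiles.*
2. *If $W_\theta(b)>W_\theta(f(\theta))$, then every agent with $w_i>0$ strictly prefers $b$ to $f(\theta)$.*

*Proof.* By Lemma 5, Theorem 1 applies. Take $w$ and $\phi$ from its proof, and let $N^+=\{i:w_i>0\}$. The first property holds for any $\kappa$. If $|N^+|=1$, the second holds with $\kappa=0$. So assume $|N^+|\ge2$.

**Exact duels.** We claim that
$$\phi_{ab}(x)>0\ \text{ and }\ x_j>0\text{ for some }j\in N^+\quad\Longrightarrow\quad a\text{ beats }b\text{ at }x. \tag{5}$$
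The inequalities of Lemma 6 hold for some $\theta$ and some small $\gamma>0$. At the profiles in the hypothesis of that lemma, for large $M$, every agent prefers $b$ to every third, and $j$ does so by $M-x_j/2$. Theorem 1 therefore excludes the thirds once $M$ is large, and Lemma 6 gives (5).

**The constants.** Put $r_{ab}(x)=\phi_{ab}(x)-w\cdot x$. By (4), there is $K>0$ with $|r_{ab}|\le K$ for all pairs. Let
$$\rho(x)=\max_{i,j\in N^+}(x_i-x_j),$$
and call $x$ *far* if $\rho(x)>K/\min_{i\in N^+}w_i$. Being far is preserved by negation and by adding multiples of $\mathbf 1$. We claim that
$$\phi_{ab}(x)+\phi_{ba}(-x)\le0\quad\text{for far }x. \tag{6}$$
Otherwise, add a multiple of $\mathbf 1$ to $x$ to make both terms positive. Then $|w\cdot x|<K$. If the coordinates of $x$ in $N^+$ were all nonnegative or all nonpositive, each would satisfy $|x_i|\le K/w_i$, and $x$ would not be far. So both signs occur. By (5), $a$ beats $b$ at $x$ and $b$ beats $a$ at $-x$, a contradiction.

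Repeating the derivation of (3) with (6) in place of (2) gives
$$r_{ab}(x)+r_{bc}(y)+r_{ca}(-x-y)=0\quad\text{if }x,\ y,\ x+y\text{ are far}. \tag{7}$$
Let $x,x'$ be far and let $k\ge1$. Put $y_l=y_0+l(x-x')$, with $\rho(y_0)$ so large that $y_l$ and $x+y_l$ are far for $0\le l\le k$. Since $x+y_l=x'+y_{l+1}$, equation (7) gives
$$r_{ab}(x)-r_{ab}(x')=r_{bc}(y_{l+1})-r_{bc}(y_l)\qquad(0\le l<k).$$
Summing over $l$ yields $k\,|r_{ab}(x)-r_{ab}(x')|\le2K$. As $k$ is arbitrary, $r_{ab}$ equals a constant $\kappa_{ab}$ on far vectors.

By (7), these constants sum to zero around every triangle, and by (6), $\kappa_{ab}+\kappa_{ba}\le0$. Adding the two orientations of a triangle shows that $\kappa_{ab}+\kappa_{ba}=0$. Fix $o\in S$, and put $\kappa(o)=0$ and $\kappa(a)=\kappa_{ao}$ for $a\ne o$. Then $\kappa_{ab}=\kappa(a)-\kappa(b)$, so (1) gives
$$f(\theta)=a\ \text{ and }\ \theta(a,b)\text{ is far}\quad\Longrightarrow\quad W_\theta(a)\ge W_\theta(b). \tag{8}$$

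**Arbitrary profiles.** Suppose the second property fails. Then there are $\theta$, $a=f(\theta)$, $b$ and $j\in N^+$ with $W_\theta(b)>W_\theta(a)$ and $\theta_j(a,b)\ge0$. Choose $\varepsilon>0$ with $2\varepsilon<W_\theta(b)-W_\theta(a)$, and let $x=\theta(a,b)+\varepsilon\mathbf 1$. By (1) and (5), $a$ beats $b$ at $x$.

Starting from the duel profile, change agent $j$'s type in two ways. First raise her value for $a$ by $\varepsilon$. The score of $a$ remains below that of $b$, and neither depends on $M$. Then pick a third $c$, and set her value for it so that its score is the midpoint of these two. Call the resulting profile $\theta'$.

The other agents value $c$ at $-M$ and $w_j<1$, so $\theta'_j(c)\to\infty$ as $M\to\infty$. For large $M$, therefore, $c$ is the only other assignment that $j$ values at least as much as $a$, and she can imitate her duel type. Hence $f(\theta')\in\{a,c\}$. But $\theta'(a,c)$ and $\theta'(c,b)$ are both far for large $M$, and $W_{\theta'}(a)<W_{\theta'}(c)<W_{\theta'}(b)$. So (8) rules out both $a$ and $c$, a contradiction. ∎

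## Verification and Randomization

A randomized rule is unanimous if it selects a common unique favorite with probability one.

### Universally truthful mechanisms

**Corollary 2.** *Let $m\ge3$. A unanimous distribution over deterministic rules that are truthful with $V^*$ is a distribution over weighted utilitarian rules.*

*Proof.* Consider the countably many profiles in which all agents report $\mathbf 1_a/k$, for $a\in S$ and integers $k\ge1$. With probability one, the rule drawn selects the common favorite at all of them. By Lemma 1 it is then unanimous, and Theorem 1 applies. ∎

### Truthful-in-expectation mechanisms

Now let rules select lotteries, which agents evaluate by expected value. Verification may depend on the entire lottery selected. Even this freedom does not make it exact.

**Theorem 3.** *Let $m\ge3$ and $n\ge2$. Suppose every randomized implementable-with-payments rule is truthful with $V$. Then some anonymous, unanimous randomized rule is truthful with $V$ but is not implementable with payments.*

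*Proof.* Select the agents' common unique favorite if there is one, and the uniform lottery otherwise.

A lie $v'$ by type $v$ is profitable only if it changes the uniform lottery to some $a$ that $v$ values above average. Then $a$ is the unique favorite of $v'$ but not of $v$, so there are $b,c\ne a$ with $v(b)\ge v(a)>v(c)$. Some lottery $\ell$ on $\{b,c\}$ therefore satisfies
$$0<v(a)-v\cdot\ell<\min_{d\ne a}v'(a,d)\le v'(a)-v'\cdot\ell .$$
The construction in Proposition 1, with $\ell$ in place of $c$, shows that $(v,v',a)\in V$. So the rule is truthful with $V$.

Now let all other agents have unique favorite $a$. The report $\mathbf 1_a+\mathbf 1_b$ yields the uniform lottery, while $\varepsilon\mathbf 1_a$ yields $a$. With payments, adding the two incentive constraints would give $1-2/m\le\varepsilon(1-1/m)$, which fails for small $\varepsilon>0$. ∎

## Allocation-Independent Verification

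We return to deterministic rules and to the verification $V^\circ$ given by harmless sets. We determine what it supports among rules that add up scores.

**Definition 3.** A *scoring method* is a continuous map $v\mapsto\sigma_v$ from $\mathbb R^S$ to itself that is neutral, meaning that it commutes with permutations of $S$. For each $n\ge1$ and $\kappa\in\mathbb R^S$, it defines the rule that maximizes $\kappa+\sum_i\sigma_{\theta_i}$, with ties broken by a fixed order.

We write $\sigma_v(a,b)=\sigma_v(a)-\sigma_v(b)$. A function $h$ is *superadditive* if $h(s+t)\ge h(s)+h(t)$ for all $s,t\ge0$.

**Theorem 4.** *Let $m\ge3$. All rules defined by a scoring method are truthful with $V^\circ$ if and only if there is a continuous superadditive $h:[0,\infty)\to[0,\infty)$ such that*
$$\sigma_v(a,b)=h(v(a,b))$$
*whenever $v(a)\ge v(b)$ and no value of $v$ lies strictly between these two.*

*Proof.* For sufficiency, note that $h$ is nondecreasing. Summing over consecutive values shows that $0\le\sigma_u(a,b)\le h(u(a,b))$ whenever $u(a,b)\ge0$.

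Let $u$ be an undetected lie of type $v$, so that $u(a,b)<v(a,b)$ whenever $v(a,b)>0$. If $v(a)>v(b)$ are consecutive values of $v$, then $\sigma_u(a,b)\le h(v(a,b))=\sigma_v(a,b)$. By summation, $\sigma_u(a,b)\le\sigma_v(a,b)$ whenever $v(a)>v(b)$. So no assignment that $v$ prefers can overtake the truthful outcome.

For necessity, let $v$ have distinct values. Call $u$ *weakly harmless* for $v$ if $u(c,d)\le v(c,d)$ whenever $v(c,d)>0$. We claim that
$$u\text{ is weakly harmless for }v\ \text{ and }\ v(a,b)>0\quad\Longrightarrow\quad\sigma_u(a,b)\le\sigma_v(a,b). \tag{9}$$
Indeed, the report $u-\varepsilon v$ is undetected for every $\varepsilon>0$. If it increased the score advantage of $a$ over $b$, then with $n=1$ we could choose $\kappa$ so that it yields $a$ while $v$ yields $b$. Letting $\varepsilon\to0$ proves (9).

Two types with distinct values are weakly harmless for each other if they differ by a constant, or if one arises from the other by moving the highest assignment below all the rest. By (9), such changes preserve $\sigma_v(a,b)$, provided the moved assignment is neither $a$ nor $b$.

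Suppose $a$ is immediately above $b$ in $v$, with $v(a,b)=t$. Subtract a constant so that $v(b)=0$. Move the assignments below $b$ to the top, lowest first. Then move all thirds to the bottom, highest first, placing them at $-1,-2,\dots$. Up to a permutation, the result is $(t,0,-1,\dots,2-m)$. By neutrality, $\sigma_v(a,b)=h(t)$, where $h(t)$ is the difference between the first two scores of this vector. The function $h$ is continuous on $[0,\infty)$ with $h(0)=0$, and the formula extends to types with ties by continuity.

Taking $u=0$ in (9) gives $h\ge0$. Finally, for $s,t>0$, take $v=(s+t,0,-1,\dots,2-m)$ and obtain $u$ by raising its lowest value to $t$. Then (9) reads $h(s)+h(t)\le h(s+t)$. ∎

**Corollary 3.** *For $m\ge3$ and $n\ge2$, every sufficient allocation-independent verification makes truthful some anonymous, unanimous deterministic rule that is not implementable with payments.*

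*Proof.* Score each assignment by the sum of the squares of the consecutive gaps below it, and take $\kappa=0$. This rule is anonymous and unanimous. It is truthful by Proposition 1 and Theorem 4 with $h(t)=t^2$.

Let two agents value $(a,b,c)$ at $(4,2,0)$ and $(0,0,3)$, with all other values zero. The total scores are $(8,4,9)$, so $c$ is selected although $a$ has greater welfare. By Corollary 1, the rule is not implementable with payments. ∎

## Examples

Both examples have two agents and $S=\{a,b,c\}$, with values listed in that order.

### An onto rule that money cannot implement

The first example shows that the exception in Theorem 2 does occur.

**Example 1.** Let $f_1$ select whichever of $a$ and $c$ has the greater total value, with ties going to $a$. Let $f_0$ select $b$ if its total advantage over each of $a$ and $c$ exceeds $6$, and agree with $f_1$ otherwise. Both rules are implementable with payments. Let $f=f_1$ at profiles where all four advantages $\theta_i(b,a),\theta_i(b,c)$ are below $4$, and $f=f_0$ elsewhere. This rule is onto.

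To see that $f$ is truthful with $V^*$, call a profile *altered* if $f\ne f_0$ there. At an altered profile, all four advantages lie in $(2,4)$. Consider a profitable lie. If neither the truthful nor the reported profile is altered, or if neither has outcome $b$, the lie is detected by Proposition 1. Otherwise one profile is altered and the other has outcome $b$.

**Case 1:** The truthful profile is altered. To obtain $b$, the agent must report an advantage of at least $4$ whose true value lies in $(2,4)$. This is detected.

**Case 2:** The reported profile is altered. Then the other agent's advantages are below $4$. Since the truthful outcome is $b$, the liar's true advantages exceed $2$. So she already receives her favorite and cannot gain.

Now fix $\theta_2=(0,3.5,0)$. The report $(0,3.5,0)$ yields $a$, while $(0,3,-2)$ yields $b$, although both advantages of $a$ have increased. So $f$ violates both weak monotonicity and positive association of differences.

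### A slightly stronger verification

The second example shows that the condition $0<v(a,c)$ in Definition 1 is essential to Theorem 1.

**Example 2.** Let $V^+$ detect a lie whenever $v(a,c)\le v'(a,c)$ for some $c\ne a$, whatever the sign of $v(a,c)$. Select a favorite of the agent with the larger spread $\max\theta_i-\min\theta_i$, breaking all ties by fixed orders. This rule is unanimous.

A profitable lie must increase the agent's spread and make her reported favorite the outcome. Its reported advantage over her reported worst assignment then exceeds her true spread, so $V^+$ detects the lie.

The rule is not weighted utilitarian. At types $(4,3,0)$ and $(0,2,3)$ it selects $a$, whichever agent holds which type. Averaging these two profiles, a weighted utilitarian rule could do so only if $a$ maximized total value, but $b$ has greater total value.

## Conclusion

For deterministic unanimous rules on the unrestricted domain, the least allocation-dependent verification that can replace money supports nothing that money does not, apart from tie-breaking. For onto rules, it adds only bounded departures from an affine maximizer that hurt every agent with positive weight. Exactness is lost if verification ignores the selected assignment or must cover all truthful-in-expectation mechanisms.

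Two questions remain open. One is to describe all rules that are truthful with $V^\circ$, beyond those that add up scores. The other is to identify the restricted type spaces on which the minimal allocation-dependent verification is still exact.
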